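# Attaining the Full Training Speedup from Sampling with Approximate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing training samples by their approximate losses is a cheap way to save gradient evaluations. For smooth convex losses, Das et al. (2024) showed that differentiating only the highest-loss sample among $R$ candidates gives a problem-dependent speedup $\rho\le R$ over SGD. This speedup lasts down to an error floor, which can be $\Omega(R)$ times the minimum loss. Using the same oracle and assumptions, we give an algorithm whose bound has the full speedup $R$ and no such floor. The guarantee holds after a burn-in that is nearly linear in the dimension. Noise in the approximate losses lengthens the burn-in but does not reduce the speedup. We also prove lower bounds for all randomized algorithms. Up to logarithmic factors, neither the burn-in nor any of the three terms in our rate can be improved in general.

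## 1 Introduction

Training a model usually means minimizing a population loss $F(w)=\mathbb E_{x\sim\mathcal D}[f(w,x)]$ over $w\in\mathbb R^d$. Stochastic gradient descent (SGD) does so through the update
$$w_+=w-\eta\nabla f(w,x),\tag{1}$$
with $x$ drawn from $\mathcal D$. An approximate value of $f(w,x)$ often costs far less than its gradient. One can therefore score $R$ candidates and differentiate just one of them.

Das et al. (2024) analyzed **greedy SGD (GSGD)**, which applies (1) to the candidate with the highest score. For $L$-smooth convex losses, they bound its loss after $K$ iterations by
$$\frac{D_0^2}{2\rho_R^*\,\eta(1-\eta L)K}+\frac{\Delta_R}{\rho_R^*(1-\eta L)}.\tag{2}$$
Here $D_0$ is the initial distance to a minimizer. The factor $\rho_R^*\in[1,R]$ measures how unequal the per-sample losses are, and $\Delta_R/\rho_R^*\ge F^*:=\min F$.

The speedup $\rho_R^*$ may be close to $1$ however large $R$ is, and the floor $\Delta_R/\rho_R^*$ may be of order $RF^*$. We ask whether these drawbacks come from the greedy rule or from the information available to it. The answer depends on how $K$ compares with $d$.

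Our main **contributions** are as follows.

**(a)** In Section 5, we analyze **cutting GSGD (CGSGD)**, which mixes greedy steps with occasional soft cutting-plane steps.

- Once $K\ge d\cdot\mathrm{polylog}$, Theorem 5.5 gives the bound (2) **with $\rho_R^*$ replaced by $R$ and $\Delta_R/\rho_R^*$ replaced by $F^*$**, up to a factor arbitrarily close to $1$. This is the bound that SGD obtains from $RK$ gradients. GSGD itself admits neither replacement (Theorem 5.8).
- With a tuned step-size, the excess loss is
$$\mathcal O\Big(\frac{LD_0^2}{RK}+\sqrt{\frac{LD_0^2F^*}{RK}}\Big)+\widetilde{\mathcal O}\Big(F^*\sqrt{\frac dK}\Big);$$
see Corollary 5.9.
- Theorem 5.12 covers multiplicative noise in the scores, for every $R$ and every noise level.

**(b)** In Section 6, we prove lower bounds that hold even with exact losses.

- For $K\le d/33$, no algorithm improves the first term of (2) by more than a constant factor in the worst case. So the burn-in is necessary.
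- The first two terms of our rate are optimal. The third is optimal up to logarithms in an explicit range of parameters.

## 2 Related Work

**Selecting large losses.** Hard example mining (Shrivastava et al., 2016), ordered SGD (Kawaguchi & Lu, 2020) and OrderDP (Jin et al., 2026) train on the highest-loss part of a batch. The convergence guarantees of the last two concern a rank-weighted surrogate objective. The work closest to ours is Das et al. (2024), whose oracle and assumptions we adopt. We know of no later improvement of (2).

Haimovich et al. (2024) accept each sample with a loss-dependent probability. For separable linear classification, they obtain loss $\mathcal O(1/n)$ from $\mathcal O(\sqrt n)$ gradients out of $n$ samples. That result uses a margin condition, which we do not assume.

**Reweighted sampling.** Inverse-probability weights (Horvitz & Thompson, 1952) underlie importance sampling for SGD (Zhao & Zhang, 2015; Katharopoulos & Fleuret, 2018). Mineiro & Karampatziakis (2013) subsample in proportion to the losses of a pilot model before empirical risk minimization. Bonbhel (2026) keeps all high-loss samples and reweights a subsample of the others. Our sampling rule belongs to this family; the improvement comes from how the sampled gradients are used. Our benchmark is the rate of Srebro et al. (2010) for smooth non-negative losses when every sample is differentiated.

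**Cutting planes and exponential weights.** Querying the mean of a log-concave distribution goes back to the center-of-gravity method (Levin, 1965; Newman, 1965). Our Lemma B.2 is a soft analogue of the inequality of Grünbaum (1960). Exponential weights with a Gaussian prior is known to recover gradient descent (see van der Hoeven et al., 2018). The idea of raising the temperature adaptively, using monotonicity of the potential, comes from AdaHedge (de Rooij et al., 2014). Starting from a small radius at only logarithmic cost is reminiscent of Ivgi et al. (2023).

## 3 Notation

We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. Logarithms are natural, and $\widetilde{\mathcal O}$ hides logarithmic factors. For real $z$, let $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. For $t\in[0,1]$, let
$$\varphi_t(z):=\max\{z,(1-t)z\}=z+tz_-.$$
This function is convex, non-decreasing and positively homogeneous.

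## 4 Problem Setting

We minimize $F$ from a starting point $w_0$, using $K$ calls to the following oracle.

**Definition 4.1 (Oracle of Das et al., 2024).** Fix $R\ge2$. At a query point $w$, the oracle draws $R$ independent samples from $\mathcal D$ and reports an approximate loss $\widetilde f(w,x)$ for each. The algorithm selects **one** sample $x$ and receives $\nabla f(w,x)$.

We take the approximate losses to be non-negative. This is automatic under Assumption 5.11 below, and under Assumption 5.3 it can be arranged by exponentiating them.

Label the samples $x^{(0)},\dots,x^{(R-1)}$ so that their approximate losses satisfy $\widetilde f_0\ge\dots\ge\widetilde f_{R-1}$. We use two selection rules.

**Greedy choice:** select $x^{(0)}$.

**Residual choice:** select $x^{(i)}$, for $i\in[R-1]$, with probability
$$p_i:=\frac1{2iH}+\frac{\widetilde f_i}{2\sum_{j=1}^{R-1}\widetilde f_j},\qquad H:=\sum_{j=1}^{R-1}\frac1j.\tag{3}$$
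If the second denominator vanishes, the second term is read as $1/(2(R-1))$. Since $H\le R/2$, we have $p_i\ge1/R^2$.

### 4.1 Cutting GSGD (CGSGD) Algorithm

The inputs are a step-size $\eta>0$, a tolerance $\varepsilon\in(0,1]$, a radius $r>0$, and a number $M\ge1$ specified in each theorem. Set
$$\gamma=\frac\varepsilon{12},\qquad \delta=\frac\gamma{RK},\qquad \nu=\frac{\gamma^2}M,\qquad \Lambda=d\log(2RK),\qquad c_0=\frac1{768},$$
$$m=\Big\lceil\frac{6\log(1/\delta)}\gamma\Big\rceil,\qquad n=\Big\lceil\frac{8\log(1/\delta)}\nu\Big\rceil,\qquad T=K-mn.$$

The state consists of a convex function $V_k$ and a temperature $\tau_k$. Initially,
$$V_0(u)=\frac{\|u-w_0\|^2}{2\eta},\qquad \tau_0=\frac{r^2}{4\eta\Lambda}.$$
Let $Q_k$ be the distribution with density proportional to $e^{-V_k/\tau_k}$, and let $w_k$ be its mean.

**Training.** For $k=0,\dots,T-1$, query $w_k$ and toss an independent coin. Write $x_k$ for the selected sample and $g_k=\nabla f(w_k,x_k)$.

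- *Greedy step* (probability $1-\gamma$). Make the greedy choice, and set $\omega_k=1$ and $t_k=0$.
- *Cut step* (probability $\gamma$). Make the residual choice $x_k=x^{(i)}$, and set
$$\omega_k=\frac{1-\gamma}{\gamma p_i},\qquad t_k=\min\Big\{1,\ \frac{48\,\omega_k}{\tau_k}\sqrt{g_k^\top\mathrm{Cov}(Q_k)\,g_k}\Big\}.$$

In both cases, update
$$V_{k+1}(u)=V_k(u)+\omega_k\,\varphi_{t_k}\big(\langle g_k,u-w_k\rangle\big),\qquad \tau_{k+1}=\tau_k\Big(1+\frac{c_0t_k^2}{2\Lambda}\Big).\tag{4}$$

**Output.** Draw $m$ indices independently and uniformly from $\{0,\dots,T-1\}$. Test each drawn index $k$ by running $n$ independent trial cut steps from the state $(V_k,\tau_k)$, without updating that state. The test *passes* if the average of the $n$ resulting values of $t^2$ is at most $\nu/2$. If at least $(1-\gamma)m$ tests pass, return the average $\widehat w$ of the iterates in the passing tests. Otherwise return $\widehat w=w_0$.

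The algorithm makes exactly $K$ oracle calls. If all steps were greedy, $Q_k$ would remain Gaussian and (4) would give $w_{k+1}=w_k-\eta g_k$, which is GSGD.

## 5 CGSGD vs. GSGD for Smooth Convex Objectives

All of the following assumptions are made by Das et al. (2024).

**Assumption 5.1 (Convexity and smoothness).** Every $f(\cdot,x)$ is convex and $L$-smooth.

**Assumption 5.2 (Non-negativity).** Every $f(\cdot,x)$ is non-negative. The minimum $F^*$ is finite and is attained on a non-empty set $\Phi_F$.

**Assumption 5.3 (Argmax preservation).** In each query, almost surely, the approximate and exact losses have the same maximizers among the $R$ samples.

Let $w^*$ be the point of $\Phi_F$ nearest to $w_0$, and let $D_0=\|w_0-w^*\|$. We need the next definition only for comparison.

**Definition 5.4 (Das et al., 2024).** Let $\widehat F_R(w)$ be the expected maximum of $f(w,\cdot)$ over $R$ independent samples. Put
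$$\rho_R^*=\inf_{w\notin\Phi_F}\frac{\widehat F_R(w)}{F(w)},\qquad \Delta_R=\sup_{w\in\Phi_F}\widehat F_R(w).$$

Our main result uses the quantities
$$G:=2+\frac{2D_0^2+4\eta RKF^*}{r^2},\qquad \ell:=\log(RKG),\qquad \kappa:=\frac{CMd\,\ell^2}K.\tag{5}$$
Here $C$ is an absolute constant; the proof gives $C=160\cdot768\cdot12^4$.

**Theorem 5.5 (CGSGD).** *Let Assumptions 5.1–5.3 hold. Take $\eta<1/L$, $\varepsilon\in(0,1]$, $r>0$ and $M=1+\log R$. If $\kappa\le\varepsilon^4$, then*
$$\mathbb E[F(\widehat w)]-F^*\le(1+\varepsilon)\left[\frac{D_0^2+r^2}{2R\,\eta(1-\eta L)K}+\frac{\eta LF^*}{1-\eta L}\right]+F^*\sqrt{\frac\kappa\varepsilon}.\tag{6}$$

Appendix B contains the proof. The algorithm does not need to know $D_0$, $F^*$, $\rho_R^*$ or $\Delta_R$. The radius $r$ can be very small, since $1/r$ enters the burn-in condition only through a logarithm.

The earlier guarantee is the following.

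**Theorem 5.6 (GSGD; Das et al., 2024, Theorem 5.7).** *Let Assumptions 5.1–5.3 hold, with $\min f(\cdot,x)=0$ for all $x$ and $\Phi_F$ compact. For $\eta<1/L$, the average $\overline w$ of the GSGD iterates $w_0,\dots,w_{K-1}$ has expected loss at most (2).*

**Remark 5.7.** For $r\le\sqrt\varepsilon D_0$, the bound (6) implies
$$\mathbb E[F(\widehat w)]\le(1+\varepsilon)^2\left[\frac{D_0^2}{2R\,\eta(1-\eta L)K}+\frac{F^*}{1-\eta L}\right].$$
A maximum of non-negative numbers is at most their sum, so $\rho_R^*\le R$. Das et al. (2024) also show that $F^*\le\Delta_R/\rho_R^*$. Hence **each term in the bracket is at most the corresponding term of (2), on every problem**.

Both gains can be of order $R$, and neither can be obtained by a better analysis of GSGD.

**Theorem 5.8 (Limits of GSGD).** *Let $d=1$, $R\ge2$ and $\eta<1/L$, and let the losses be exact.*

1. *For every $K$, there is a problem satisfying Assumptions 5.1 and 5.2, with $F^*=0$ and $D_0>0$, on which GSGD has $F(\overline w)\ge LD_0^2/(32K)$.*
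2. *There is a problem satisfying these assumptions, with $F^*>0$, on which GSGD has $\mathbb E[F(\overline w)]\ge RF^*/128$ for all $K\ge4/(\eta L)$.*

This is proved in Appendix C. In contrast, CGSGD converges to $F^*$ when its step-size is tuned.

**Corollary 5.9.** *Let Assumptions 5.1–5.3 hold, with $D_0\le D$ and $F^*\le\overline F\le LD^2$. Take $M=1+\log R$, $\varepsilon=1$, $r=D$ and $\eta=\min\{1/(2L),\,D/\sqrt{RKL\overline F}\}$. If $K\ge4CMd\log^2(2RK)$, then*
$$\mathbb E[F(\widehat w)]-F^*\le\frac{8LD^2}{RK}+8\sqrt{\frac{LD^2\overline F}{RK}}+2\overline F\log(2RK)\sqrt{\frac{CMd}K}.$$

Indeed, these choices give $G\le4+2RK$ and hence $\ell\le2\log(2RK)$. It remains to substitute into (6).

**Remark 5.10 (Where the speedup comes from).** A greedy step moves as far as a GSGD step, yet it accounts for only one of the $R$ candidates. The cut steps account for the other $R-1$, which removes the selection bias. Their weights are too large for stable gradient steps. A soft cut tolerates these weights, at the price of ignoring a fraction $t_k$ of the sampled loss.

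Two facts keep that price small. First, $\sum_kt_k^2=\widetilde{\mathcal O}(d)$ with high probability. Second, *after the top sample is removed, the reweighted loss has second moment at most $MF(w)^2$*, even when the losses themselves have infinite variance.

### 5.1 Noisy Approximate Losses

We now replace Assumption 5.3 by the noise model of Das et al. (2024).

**Assumption 5.11 (Multiplicative noise).** We have $\widetilde f(w,x)=f(w,x)e^{\mu(w)+\sigma\zeta}$ for some unknown $\mu(w)\in\mathbb R$ and some $\sigma\ge0$. The variables $\zeta$ are i.i.d., are independent of the samples, and have mean $0$ and variance $1$.

**Theorem 5.12 (CGSGD with noise).** *Let Assumptions 5.1, 5.2 and 5.11 hold, and take $\eta<1/L$, $\varepsilon\in(0,1]$ and $r>0$. Choose $M$ and $\beta$ in either of the following ways:*

1. *$M=2\,\mathbb E[e^{\sigma\zeta}]\,\mathbb E[e^{-\sigma\zeta}]$, if this is finite, and $\beta=0$;*
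2. *$M=2\exp(2\sigma\sqrt{R/\beta})$, for any $\beta\in(0,\varepsilon/12]$.*

*If $\kappa\le\varepsilon^4$, then (6) holds with $2\beta F^*$ added to its right-hand side.*

The proof is also in Appendix B. For Gaussian $\zeta$, the first choice is $M=2e^{\sigma^2}$.

In Das et al. (2024, Theorems 5.14 and 5.15), noise lowers the speedup factor, and the reduction is quantified for $R=2$ and $\sigma\le1/(2\sqrt2)$. In Theorem 5.12 the factor remains $R$ for all $R$ and $\sigma$.

## 6 Lower Bounds for Sampling with Losses

Consider any randomized algorithm that makes $K$ oracle calls and learns about the problem only through the returned losses and gradients. We give it exact losses, so Assumptions 5.3 and 5.11 both hold. Let $\mathcal P$ be the class of problems on $\mathbb R^d$ that satisfy Assumptions 5.1 and 5.2 with $w_0=0$, $D_0\le D$ and $F^*\le\overline F$.

**Theorem 6.1.** *There are absolute constants $c,C_1>0$ with the following property. For every algorithm and in each case below, some problem in $\mathcal P$ forces at least the stated expected excess loss.*

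1. *If $K\le d/33$ and $1\le\rho\le R/2$, the bound is $cLD^2/(\rho K)$. The problem has $F^*=0$ and $\rho_R^*\ge\rho$.*
2. *If $\overline F\le LD^2$, the bound is $c\big(\frac{LD^2}{RK}+\sqrt{\frac{LD^2\overline F}{RK}}\big)$. When $\overline F=0$, the problem has $\rho_R^*\ge R/2$.*
3. *If $\overline F>0$ and $\max\{R,C_1\log K\}\le d\le\min\{K,LD^2/(225\overline F)\}$, the bound is $\frac{c\overline F}{\log K}\sqrt{d/K}$.*

Appendix D contains the proof. Part 2 is the usual statistical bound for $RK$ samples (cf. Srebro et al., 2010), which we verify for this class.

**Remark 6.2.** Fix $\rho\in[1,R/2]$, and consider problems with $F^*=0$ and $\rho_R^*\ge\rho$. For $K\le d/33$, the minimax loss is $\Theta(LD^2/(\rho K))$, and GSGD attains it. After the burn-in of Corollary 5.9, the minimax loss is $\Theta(LD^2/(RK))$, and CGSGD attains it. Thus **$\rho$ determines the best speedup only until $K$ is about $d$**.

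**Remark 6.3 (Effective dimension).** Structured problems can have a shorter burn-in. Suppose there are matrices $\Gamma(x)\succeq0$ such that, for all $u,v$,
$$f(u,x)\le f(v,x)+\langle\nabla f(v,x),u-v\rangle+\tfrac12(u-v)^\top\Gamma(x)(u-v).$$
Then $d$ may be replaced, in $\Lambda$ and in (5), by any $d_{\rm eff}\ge1$ satisfying
$$\tfrac12\log\det\Big(I+\eta R^2K\sum_{j=1}^K\Gamma(x_j)\Big)\le d_{\rm eff}\log(2RK)\quad\text{for all }x_1,\dots,x_K.$$
The only change in the proof is that the Gaussian integral leading to (12) produces a determinant.

## 7 Conclusion and Limitations

After a nearly linear burn-in, one gradient and $R$ approximate losses per iteration recover SGD's bound for $R$ gradients per iteration, up to an additive $\widetilde{\mathcal O}(F^*\sqrt{d/K})$. In the worst case, no algorithm can avoid the burn-in.

Our results concern oracle complexity. CGSGD uses exact means and variances of explicit log-concave distributions. These require no oracle calls and can be approximated by sampling (Lovász & Vempala, 2007). However, this costs far more than an SGD step, and we have not analyzed the approximation error. The constants and logarithmic factors are not optimized. We prove optimality of the third term only in the range stated in Theorem 6.1. The non-convex case remains open.

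# Appendix

## A Preliminary Facts

**Fact A.1.** A non-negative $L$-smooth function $g$ satisfies $\|\nabla g\|^2\le2Lg$. In particular, under Assumptions 5.1 and 5.2, $F$ is finite, convex and $L$-smooth.

**Fact A.2 (Brascamp & Lieb, 1976).** If $V$ is $(1/\eta)$-strongly convex and $Q$ has density proportional to $e^{-V/\tau}$, then $\mathrm{Cov}(Q)\preceq\eta\tau I$.

We use two consequences, the second concerning differential entropy:
$$\log\mathbb E_{u\sim Q}\,e^{\langle a,u-\mathbb Eu\rangle}\le\frac{\eta\tau\|a\|^2}2,\qquad \mathrm{Ent}(Q)\le\frac d2\log(2\pi e\eta\tau).\tag{7}$$
For the first, the Hessian in $a$ of the left side is the covariance of a linear tilt of $Q$, to which Fact A.2 also applies. The second holds because Gaussians maximize entropy for a given covariance.

**Fact A.3 (see Lovász & Vempala, 2007, Section 5).** Linear images of log-concave distributions are log-concave. A real log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$. It also satisfies $\mathbb P(|X|>y)\le e^{1-y}$ for all $y\ge0$.

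**Fact A.4 (Chernoff bounds).** Let $X$ be a sum of independent $[0,1]$-valued variables.

- If $\mathbb EX\ge a$, then $\mathbb P(X\le a/2)\le e^{-a/8}$.
- If $\mathbb EX\le a$, then $\mathbb P(X\ge2a)\le e^{-a/3}$.

Also, $\mathbb Ee^{s\chi_k^2}=(1-2s)^{-k/2}$ for $s<1/2$. Taking $s=1/4$ gives $\mathbb P(\chi_k^2>4k)\le e^{-k/2}$.

## B Proof of Theorems 5.5 and 5.12

We prove both theorems together, setting $\beta=0$ for Theorem 5.5. In all cases $\beta\le\gamma$.

The condition $\kappa\le\varepsilon^4$ reads $K\ge160Md\ell^2/(c_0\gamma^4)$. Since $G\ge2$ and $\ell\ge1$, it gives
$$K\ge\frac1\gamma,\qquad \Lambda\le d\ell,\qquad \log\frac G\delta\le2\ell,\qquad mn\le\frac{13\ell}\gamma\cdot\frac{17M\ell}{\gamma^2}\le\gamma K.\tag{8}$$
In particular, $T\ge(1-\gamma)K\ge K/2$, and every weight satisfies $\omega_k\le R^2/\gamma\le R^2K$.

The assumptions on $\widetilde f$ are used only in the first lemma.

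**Lemma B.1.** *Make the residual choice $x^{(i)}$ at a point $w$, and let $Y=f(w,x^{(i)})/(Rp_i)$. There is an event $\mathcal G$ such that*
$$\mathbb E[Y^2\mathbf 1_{\mathcal G}]\le MF(w)^2,\qquad \mathbb E[Y\mathbf 1_{\mathcal G^c}]\le\beta F(w).$$

*Proof.* Write $f_i=f(w,x^{(i)})$. Given the samples and their scores, the second moment of $Y$ is $R^{-2}\sum_{i\ge1}f_i^2/p_i$.

*Under Assumption 5.3.* We first show that the scores preserve the whole ordering. Suppose that, with positive probability, the first two samples drawn satisfy
$$f(w,x)>f(w,x')\quad\text{and}\quad\widetilde f(w,x)\le\widetilde f(w,x').$$
Let $\Psi$ be the distribution function of the loss at $w$. Given these two samples, the other $R-2$ losses are all at most $f(w,x')$ with probability $\Psi(f(w,x'))^{R-2}$, which is positive almost surely. In that event $x$ is the unique maximizer of $f$ but not of $\widetilde f$, contradicting Assumption 5.3.

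Hence $f_0\ge\dots\ge f_{R-1}$ almost surely. The first term of (3) gives
$$\sum_{i\ge1}\frac{f_i^2}{p_i}\le2H\sum_{i\ge1}if_i^2\le2H\sum_{0\le j<i}f_jf_i.$$
The last sum does not depend on the labeling, so its mean is $\binom R2F(w)^2$. Therefore $\mathbb EY^2\le HF(w)^2\le MF(w)^2$, and we take $\mathcal G$ to be the sure event.

*Under Assumption 5.11.* For $i\ge1$ we have $\widetilde f_i\le\widetilde f_0$. Thus $\sum_{j\ge1}\widetilde f_j\le\sum_{j\ne i}\widetilde f_j$, where the second sum includes $j=0$. The second term of (3) gives
$$\sum_{i\ge1}\frac{f_i^2}{p_i}\le2\sum_{i\ne j}f_if_j\,e^{\sigma(\zeta_j-\zeta_i)}.\tag{9}$$
The right side runs over all ordered pairs, so it does not depend on the labeling. By independence, taking expectations proves case 1 with $\mathcal G$ the sure event.

For case 2, let $\mathcal G=\{\max_j|\zeta_j|\le\sqrt{R/\beta}\}$. The second-moment bound follows from (9). This event is independent of the unsorted samples, and $\mathbb P(\mathcal G^c)\le\beta$ by Chebyshev's inequality. So
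$$\mathbb E[Y\mathbf 1_{\mathcal G^c}]\le\mathbb E\Big[\mathbf 1_{\mathcal G^c}\frac1R\sum_jf_j\Big]\le\beta F(w).\qquad\square$$

**Lemma B.2 (Soft cut).** *Let $Z$ be a real log-concave variable with mean $0$ and standard deviation $s$, and let $t=\min\{1,48s\}$. Then $\mathbb Ee^{-\varphi_t(Z)}\le1-c_0t^2$.*

*Proof.* The case $s=0$ is trivial. Suppose $0<s\le1/48$, and put $X=Z/s$.

The density bound in Fact A.3 gives $\mathbb P(|X|>y)\ge1-2y$, so $\mathbb E|X|\ge1/4$. As $Z$ is centered, $\mathbb EZ_-\ge s/8$.

The tail bound shows that $|X|$ is stochastically dominated by $1+\xi$, where $\xi$ is standard exponential. Thus, with $b=48/47$,
$$\mathbb E[X^2e^{|X|/48}]\le e^{1/48}(b+2b^2+2b^3)<6.$$
Using $e^{-y}\le1-y+\frac12y^2e^{|y|}$ and $|\varphi_t(Z)|\le|Z|$, we obtain
$$\mathbb Ee^{-\varphi_t(Z)}\le1-\frac{ts}8+3s^2=1-3s^2=1-c_0t^2.$$

If $s>1/48$, then $t=1$ and $\varphi_1(Z)=Z_+\ge\varphi_1(Z/(48s))$. Apply the previous case to $Z/(48s)$. $\square$

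The next lemma plays the role of the usual distance recursion for SGD. Define
$$A_k:=\sum_{j<k}\omega_j(1-t_j)f(w_j,x_j),\qquad S:=\frac{D_0^2+r^2}{2\eta}+\sum_{j<T}\omega_jf(w^*,x_j).$$

**Lemma B.3.** *On every run and for every $k\le T$,*
$$\frac{\|w_k-w^*\|^2}{2\eta}+\Lambda\tau_k+(1-\eta L)A_k\le S.\tag{10}$$

*Proof.* Every $V_j$ is $(1/\eta)$-strongly convex. For any such function $V$, define
$$W(V,\tau):=-\tau\log\Big((2\pi\eta\tau)^{-d/2}\int e^{-V(u)/\tau}\,du\Big).$$
Then $W(V_0,\tau_0)=0$. With $Q\propto e^{-V/\tau}$, differentiation and (7) give
$$\partial_\tau W(V,\tau)=\frac d2\log(2\pi e\eta\tau)-\mathrm{Ent}(Q)\ge0.$$
So raising the temperature does not decrease $W$.

*Lower bound on $W$.* For $u\sim Q_j$, the variable $Z=\omega_j\langle g_j,u-w_j\rangle/\tau_j$ is centered and log-concave. Moreover,
$$W(V_{j+1},\tau_j)-W(V_j,\tau_j)=-\tau_j\log\mathbb Ee^{-\varphi_{t_j}(Z)}.$$
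On a greedy step, (7) and Fact A.1 bound this difference below by $-\eta\|g_j\|^2/2\ge-\eta Lf(w_j,x_j)$. On a cut step, Lemma B.2 bounds it below by $c_0\tau_jt_j^2=2\Lambda(\tau_{j+1}-\tau_j)$. Summing, and using monotonicity in $\tau$,
$$W(V_k,\tau_k)\ge2\Lambda(\tau_k-\tau_0)-\eta LA_k.$$

Now put $a=(w_k-w^*)/\eta$ and $V'(u)=V_k(u)+\langle a,u-w_k\rangle$. Another application of (7) gives
$$W(V',\tau_k)\ge2\Lambda(\tau_k-\tau_0)-\eta LA_k-\frac{\|w_k-w^*\|^2}{2\eta}.\tag{11}$$

*Upper bound on $W$.* By convexity and non-negativity of the losses,
$$\varphi_{t_j}(\langle g_j,u-w_j\rangle)\le\varphi_{t_j}\big(f(u,x_j)-f(w_j,x_j)\big)\le f(u,x_j)-(1-t_j)f(w_j,x_j).$$
Hence $V'\le U$, where
$$U(u):=\frac{\|u-w_0\|^2}{2\eta}+\sum_{j<k}\omega_jf(u,x_j)-A_k+\langle a,u-w_k\rangle.$$
The function $U$ is $\lambda$-smooth, with $\eta\lambda=1+\eta L\sum_{j<k}\omega_j\le(2RK)^2$. Bound $U$ above by its quadratic expansion at $w^*$ and integrate. The linear term can only increase the Gaussian integral, so
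$$\int e^{-U/\tau_k}\ge e^{-U(w^*)/\tau_k}(2\pi\tau_k/\lambda)^{d/2}.$$
Since $\frac d2\log(\eta\lambda)\le\Lambda$, it follows that
$$W(V',\tau_k)\le\frac{D_0^2}{2\eta}+\sum_{j<k}\omega_jf(w^*,x_j)-A_k-\frac{\|w_k-w^*\|^2}\eta+\Lambda\tau_k.\tag{12}$$
Combining (11) and (12), and using $2\Lambda\tau_0=r^2/(2\eta)$, proves (10). $\square$

*Proof of Theorems 5.5 and 5.12.* Let $\mathcal F_k$ be the history before step $k$, and define
$$e_k=F(w_k)-F^*,\qquad v_k=\mathbb E[t_k^2\mid\mathcal F_k,\text{ cut step}],\qquad \overline v=\frac1T\sum_{k<T}v_k.$$
Then $\mathbb E[t_k^2\mid\mathcal F_k]=\gamma v_k$. A trial cut from state $k$ has $\mathbb E[t^2]=v_k$. Also put
$$a_k=\big(1-\beta-\sqrt{Mv_k}\big)_+,\qquad N=(1-\gamma)RT,\qquad B=\frac{D_0^2+r^2}{2\eta N}.$$

**Step 1: a weighted loss bound.** For each of the $R$ candidates, the selection probability times the weight equals $1-\gamma$. So, for any $\mathcal F_k$-measurable $u$,
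$$\mathbb E[\omega_kf(u,x_k)\mid\mathcal F_k]=(1-\gamma)RF(u).$$
In particular, $\mathbb ES=N(B+F^*)$. By Lemma B.1 and the Cauchy–Schwarz inequality,
$$\mathbb E[\omega_kt_kf(w_k,x_k)\mid\mathcal F_k]=(1-\gamma)R\,\mathbb E[t_kY\mid\mathcal F_k,\text{ cut step}]\le(1-\gamma)R\big(\beta+\sqrt{Mv_k}\big)F(w_k).$$
The $k$-th term of $A_T$ is non-negative, so its conditional mean is at least $(1-\gamma)Ra_kF(w_k)$. Taking expectations in (10) gives
$$\frac1T\sum_{k<T}\mathbb E[a_kF(w_k)]\le\frac{B+F^*}{1-\eta L}.\tag{13}$$

Smoothness and (10) also give $e_k\le\frac L2\|w_k-w^*\|^2\le\eta LS$. Therefore
$$\delta\,\mathbb Ee_k\le\gamma(B+\eta LF^*)\qquad\text{for all }k\le T.\tag{14}$$

**Step 2: bounding $\overline v$.** By (10), $\mathbb E[\tau_T/\tau_0]\le4\eta\,\mathbb ES/r^2\le G$. By (4) and the inequality $\log(1+y)\ge y/2$ on $[0,1]$,
$$\sum_{k<T}t_k^2\le\frac{4\Lambda}{c_0}\log\frac{\tau_T}{\tau_0}.$$
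Set $v_*:=40d\ell^2/(c_0\gamma K)$. The condition on $K$ gives $v_*\le\gamma\nu/4$. By Jensen's inequality,
$$\mathbb E\overline v\le\frac{4\Lambda\log G}{c_0\gamma T}\le v_*.$$

We also need a tail bound. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E[e^{-t_k^2}\mid\mathcal F_k]\le e^{-\gamma v_k/2}$. So $\exp(\gamma T\overline v/2-\sum_kt_k^2)$ has mean at most $1$. Apply Markov's inequality to this variable and to $\tau_T/\tau_0$. With probability at least $1-2\delta$,
$$\frac{\gamma T\overline v}2\le\frac{4\Lambda}{c_0}\log\frac G\delta+\log\frac1\delta\le\frac{10d\ell^2}{c_0},$$
where the last step uses (8). As $T\ge K/2$, we conclude that $\mathbb P(\overline v>v_*)\le2\delta$.

Finally, $1-a_k\le\beta+\sqrt{Mv_k}$. Combining (13) with Jensen's inequality and $\mathbb E\overline v\le v_*$ yields
$$\frac1T\sum_{k<T}\mathbb E[a_ke_k]\le\mathcal E:=\frac{B+\eta LF^*}{1-\eta L}+F^*\big(\beta+\sqrt{Mv_*}\big).\tag{15}$$

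**Step 3: the output.** Condition on the training phase, and let $b_k$ be the probability that a test of index $k$ passes. If $v_k>\nu$, Fact A.4 gives $b_k\le e^{-n\nu/8}\le\delta$. If $v_k\le\nu$, then $a_k\ge1-2\gamma$. In both cases,
$$b_k\le\frac{a_k}{1-2\gamma}+\delta.$$

Markov's inequality gives $1-b_k\le2v_k/\nu$. So when $\overline v\le v_*$, the $m$ tests fail independently, each with probability at most $\gamma/2$. In that case, more than $\gamma m$ tests fail with probability at most $e^{-\gamma m/6}\le\delta$. Overall, the algorithm falls back to $w_0$ with probability at most $3\delta$.

If it does not fall back, convexity bounds $F(\widehat w)-F^*$ by the sum of $e_k$ over the passing tests, divided by $(1-\gamma)m$. Since every $e_k$ is non-negative, (14) and (15) give
$$\mathbb E[F(\widehat w)]-F^*\le\frac1{(1-\gamma)T}\sum_{k<T}\mathbb E[b_ke_k]+3\delta e_0\le\psi(\gamma)\,\mathcal E,$$
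where
$$\psi(\gamma):=\frac1{(1-\gamma)(1-2\gamma)}+\frac\gamma{1-\gamma}+3\gamma.$$

The function $\psi(\gamma)/(1-\gamma)^2$ has non-negative Taylor coefficients, so it is convex on $[0,1/12]$. It equals $1$ at $0$ and is less than $2$ at $1/12$. Hence it is at most $1+12\gamma=1+\varepsilon$. The theorems now follow from
$$B\le\frac{D_0^2+r^2}{2\eta RK(1-\gamma)^2},\qquad \psi(\gamma)\le2,\qquad 2\sqrt{Mv_*}\le\sqrt{\kappa/\varepsilon}.\qquad\square$$

## C Proof of Theorem 5.8

*Part 1.* Let the loss be $Lw^2/(4K)$ with probability $1/2$, and identically zero otherwise. Start at $w_0=D_0>0$. Each step multiplies the iterate by a number in $[1-\frac1{2K},1]$. Thus $w_k\ge D_0/2$ for all $k\le K$, and
$$F(\overline w)=\frac{L\overline w^2}{8K}\ge\frac{LD_0^2}{32K}.$$

*Part 2.* Let the loss be $\frac L2(w-y)^2$, where $y$ is Bernoulli with mean $1/R$. Then $0<F^*\le L/(2R)$ and $F(w)\ge Lw^2/4$.

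Start at $w_0=0$, and let $y_k$ be the selected label. The iterates satisfy $w_{k+1}=w_k+\eta L(y_k-w_k)$ and remain in $[0,1]$. When $w_k<1/2$, GSGD selects a label $1$ whenever one is present, which has probability at least $1/2$. So $\mathbb E[y_k\mid w_k]\ge\frac12-w_k$ in all cases.

Summing the updates gives
$$\frac1{\eta L}\ge\sum_{k<K}\mathbb E[y_k-w_k]\ge K\Big(\frac12-2\,\mathbb E\overline w\Big).$$
For $K\ge4/(\eta L)$, this implies $\mathbb E\overline w\ge1/8$. Hence $\mathbb E[F(\overline w)]\ge L/256\ge RF^*/128$. $\square$

## D Proof of Theorem 6.1

Auxiliary symbols are local to each part. We use the following observation twice. Suppose a sample is *active* with probability $p$ and has identically zero loss otherwise. Then
$$\rho_R^*\ge\frac{1-(1-p)^R}p.\tag{16}$$
Indeed, if some sample is active, the maximum loss is at least that of the first active sample, whose conditional mean is $F(w)/p$.

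### D.1 Proof of Part 1

Let $n=16K$, $d'=32K+1\le d$ and $p=1/(2\rho)$. Draw an $n\times d'$ matrix $A$ with independent standard Gaussian entries, and pad its rows $a_i$ with zeros to length $d$. An active sample is a uniform index $i\in[n]$, with loss
$$f(w,i)=\frac L{16d'}\Big(\langle a_i,w\rangle-\frac D4\Big)^2+\frac L4(\|w\|-D)_+^2.$$
Since $pR\ge1$, (16) gives $\rho_R^*\ge2(1-1/e)\rho\ge\rho$.

**Validity.** Call $A$ *valid* if all $\|a_i\|^2\le4d'$ and the system $Aw=\frac D4\mathbf 1$ has a solution of norm at most $D$. A valid matrix defines a problem in $\mathcal P$ with $F^*=0$.

The first condition fails with probability at most $ne^{-d'/2}<0.01$. For the second, the inverse Wishart mean is $\mathbb E(AA^\top)^{-1}=I/(d'-n-1)=I/n$. So the minimum-norm solution has expected squared norm $D^2/16$, and this condition fails with probability at most $1/16$.

**Information.** Strengthen the oracle so that a query $w$ reveals $Aw$, followed by one row of the algorithm's choice. This suffices to simulate the original oracle. Only the first $d'$ coordinates of a query affect these answers, so we restrict attention to them.

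Treat the output $\widehat w$ as query $K+1$. Choose orthonormal vectors $v_1,\dots,v_{K+1}$ successively, so that query $k$ lies in $\mathrm{span}(v_1,\dots,v_k)$. Reveal $Av_k$ at that query. By induction, given the history before query $k$, the projections of the unrevealed rows onto $\mathrm{span}(v_1,\dots,v_{k-1})^\perp$ are independent standard Gaussians.

Set $Z_{ik}=\langle a_i,v_k\rangle$ if row $i$ is unrevealed before query $k$. Otherwise let $Z_{ik}$ be a fresh standard Gaussian. Then $Z$ is an $n\times(K+1)$ matrix with independent standard Gaussian entries. Some set $J$ of $15K$ rows is never revealed, and $A_J\widehat w\in\mathrm{range}(Z_J)$.

**Residual error.** For a fixed $J$ of size $15K$, rotation invariance shows that $\mathrm{dist}^2(\mathbf 1,\mathrm{range}(Z_J))/|J|$ is distributed as $X/(X+X')$. Here $X\sim\chi^2_{14K-1}$ and $X'\sim\chi^2_{K+1}$ are independent. By Fact A.4,
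$$\mathbb P\Big(\frac X{X+X'}\le\frac15\Big)\le\mathbb Ee^{\frac38(X'-4X)}=2^{2-13K}.$$
There are at most $(16e)^K$ sets $J$. So, with probability at least $0.97$, the ratio exceeds $1/5$ for all of them. In that event,
$$F(\widehat w)\ge p\cdot\frac L{16d'}\cdot\frac{3K}n\cdot\frac{D^2}{16}\ge\frac{cLD^2}{\rho K}.$$
This event and validity hold together with probability above $1/2$. Averaging over $A$ gives a fixed valid problem on which the event has probability above $1/2$. $\square$

### D.2 Proof of Part 2

Put
$$N=RK,\qquad p=\max\Big\{\frac1{4N},\sqrt{\frac{\overline F}{2NLD^2}}\Big\}\le1,\qquad \theta=(4Np)^{-1/2}\le1.$$
For a sign $s$, an active sample has loss $\frac L2\|w-y(D/\theta)\mathbf e_1\|^2$, where $y\in\{\pm1\}$ has mean $s\theta$. Then
$$F(w)-F^*=\frac{Lp}2\|w-sD\mathbf e_1\|^2,\qquad F^*=\frac{LpD^2}2(4Np-1)\le\overline F.$$

The two sample distributions have Hellinger affinity
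$$1-p+p\sqrt{1-\theta^2}\ge1-p\theta^2=1-\frac1{4N}.$$
Their $N$-fold products $P_\pm$ therefore have affinity at least $3/4$. Hence $\int\min(dP_+,dP_-)\ge\frac12(3/4)^2=9/32$.

At every $w$, the two excess losses sum to at least $LpD^2$. So one sign forces expected excess loss at least $9LpD^2/64$, even if all $N$ samples are revealed. When $\overline F=0$, we have $pR\le1/4$, and (16) gives $\rho_R^*\ge R/2$. $\square$

### D.3 Proof of Part 3

Take $C_1=2\cdot10^6$. The hypotheses then force $K\ge d>10^6$. Put
$$\lambda=\log K,\qquad s^2=\frac1{C_1K\lambda},\qquad \alpha=s\sqrt d,$$
so that $1/K\le\alpha^2\le1/(C_1\lambda)$.

Let $h(y)$ equal $2-y$ for $y\le1$, $(3-y)^2/4$ for $1\le y\le3$, and $0$ for $y\ge3$. This function is convex and $\frac12$-smooth, and
$$\max\{2-y,\,y_-\}\le h(y)\le2-y+(y-1)_+.$$

Draw $\theta\sim\mathcal N(0,s^2I)$. Given $\theta$, a sample is $a\sim\mathcal N(\theta,I)$, with loss
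$$f(w,a)=\frac{\overline F}2\,h(\langle a,z\rangle)\,\mathbf 1\{\|a\|^2\le9d\},\qquad z=\frac{10w}D.$$
Its smoothness constant is at most $225\overline Fd/D^2\le L$, and $F^*\le F(0)\le\overline F$. Write $F(w)=\frac{\overline F}2\Psi(z)$.

**Geometry.** Call $\theta$ *typical* if $\alpha/2\le\|\theta\|\le2\alpha$. By Chebyshev's inequality, this has probability at least $0.99$.

Fix a typical $\theta$. By Fact A.4, $\mathbb P(\|a\|^2>9d)\le e^{-d/2}\le K^{-C_1/2}$. For $\|z\|\le10$, the Cauchy–Schwarz inequality then shows that dropping the indicator increases $\Psi(z)$ by at most $13K^{-C_1/4}\le K^{-2}$.

On the sphere $\|z\|=10$,
$$\Psi(z)\ge10\big((2\pi)^{-1/2}-\|\theta\|\big)-K^{-2}\ge3,$$
whereas $\Psi(0)\le2$. By convexity, $\Psi\ge3$ outside this sphere as well. So the minimum is attained with $\|w\|<D$, and the problem lies in $\mathcal P$. Inside the sphere,
$$\Psi(z)\ge2-\langle\theta,z\rangle-K^{-2}.$$

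At $z^\circ=\theta/(4\sqrt\lambda\|\theta\|)$, the variable $\langle a,z^\circ\rangle$ is Gaussian with variance $1/(16\lambda)$ and mean in $[\alpha/(8\sqrt\lambda),1/2]$. Thus $\mathbb E(\langle a,z^\circ\rangle-1)_+\le e^{-2\lambda}$, and
$$\min\Psi\le2-\frac\alpha{8\sqrt\lambda}+K^{-2}.$$

Let $\widehat v$ be the unit direction of the output, chosen arbitrarily if $\widehat w=0$. The preceding bounds and $\alpha\ge K^{-1/2}$ show that
$$\langle\theta,\widehat v\rangle\le\frac\alpha{200\sqrt\lambda}\quad\Longrightarrow\quad F(\widehat w)-F^*\ge\frac{\overline F\alpha}{40\sqrt\lambda}=\frac{\overline F\sqrt{d/K}}{40\sqrt{C_1}\log K}.\tag{17}$$

**Information.** Consider the following experiment. Query $k$, with unit direction $v_k$, reveals $\langle a,v_k\rangle$ for all $R$ samples and then the whole selected sample. From these data, give the algorithm the losses and gradient computed without the indicator. For typical $\theta$, this agrees with the real oracle except with probability at most $RK\cdot K^{-C_1/2}<0.01$.

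All choices depend only on observed data and the algorithm's own randomness. So the posterior of $\theta$ in this experiment is Gaussian, with precision matrix
$$P=s^{-2}I+\sum_{k=1}^K\big(I+(R-1)v_kv_k^\top\big).$$
Since $R\le d$, we have $\operatorname{tr}P\le d(s^{-2}+2K)$. Hence
$$\operatorname{tr}P^{-1}\ge\frac{d^2}{\operatorname{tr}P}\ge\alpha^2(1-2Ks^2).$$
The posterior mean therefore has expected squared norm $\alpha^2-\mathbb E\operatorname{tr}P^{-1}\le2Ks^2\alpha^2$. Together with $P^{-1}\preceq s^2I$, this gives
$$\mathbb E\langle\theta,\widehat v\rangle^2\le2Ks^2\alpha^2+s^2\le\frac{3\alpha^2}{C_1\lambda}.$$
By Markov's inequality, the premise of (17) fails in this experiment with probability at most $120000/C_1=0.06$.

With the real oracle, therefore, $\theta$ is typical and the conclusion of (17) holds with probability at least $0.9$. Averaging over $\theta$ gives a fixed problem in $\mathcal P$ with the claimed expected excess loss. $\square$
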